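# How Long Is the Long Run? Sharp Rates for Strictly Frequentist Imprecise Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite possibility space, every coherent upper prevision is the limit superior of the running averages of some sequence. How many observations must pass before the averages display it? We measure the error uniformly over $[0,1]$-valued gambles, and allow the most favourable sequence and observation window. For $k\ge4$ outcomes, we prove that the worst-case error after $n$ observations has order $(\log n)^{-2/(k-3)}$, with constants independent of $k$ and $n$. The lower bound holds for a $\chi^2$-ball, which at a small fixed accuracy needs a number of observations doubly exponential in $k$. The matching construction extends, at the same rate, to all coherent conditional upper previsions, including those given events of lower probability zero. For two and three outcomes the worst-case errors are polynomial, namely $\Theta(n^{-1/2})$ and $n^{-1/4+o(1)}$.

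## 1 Introduction

> *But this long run is a misleading guide to current affairs. In the long run we are all dead.*
> — John Maynard Keynes (1923)

A frequentist defines probability by a limit, but expects to see something of this limit in finite time. In the precise case there is no obstacle in principle. Every probability on $k$ outcomes has a sequence whose relative frequencies are within $k/n$ of it after $n$ observations.

Fröhlich, Derr and Williamson (2023) extend strict frequentism to sequences whose relative frequencies diverge. The limit superior of the running averages is then a coherent upper prevision. Their converse theorem (Theorem 3.1 there) says that every coherent upper prevision on a finite space arises in this way. Earlier converses covered only upper probabilities (Walley and Fine, 1982; Papamarcou and Fine, 1991).

Their construction steers the relative frequencies around the credal set again and again, and they note that the successive passes grow exponentially in length. Could a better construction be efficient? We show that with four or more outcomes it cannot, and we determine how far the converse theorem can be improved. For fixed $k$, an upper probability can be displayed to accuracy $\varepsilon$ with polynomially many observations. For an upper prevision on $k\ge4$ outcomes, the worst-case number lies between
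$$\exp\big((c/\varepsilon)^{(k-3)/2}\big)\quad\text{and}\quad\exp\big((C/\varepsilon)^{(k-3)/2}\big)$$
for small $\varepsilon$, where $c$ and $C$ are absolute constants.

### 1.1 Upper Previsions - The Limiting Perspective

Let $\Omega=[k]=\{1,\dots,k\}$, and let $\Delta$ be the simplex of probability vectors, with uniform element $u$. For $p\in\Delta$ and a gamble $X\in\mathbb R^k$, write $p(X)=\sum_ip_iX_i$. For an event $B$ with indicator $\chi_B$, write $p(B)=p(\chi_B)$ and, if $p(B)>0$, $p(X|B)=p(X\chi_B)/p(B)$. With $\mathcal U=[0,1]^k$, the total variation distance is
$$d(p,q)=\sum_i(p_i-q_i)_+=\max_{X\in\mathcal U}\big(p(X)-q(X)\big).$$

A *credal set* is a non-empty compact convex set $K\subseteq\Delta$. The coherent upper previsions are exactly the functionals $\overline R_K(X)=\max_{p\in K}p(X)$ (Walley, 1991).

For a sequence $x\colon\mathbb N\to[k]$, let $r^j\in\Delta$ be the vector of relative frequencies of $x_1,\dots,x_j$. The sequence *induces* the upper prevision $\limsup_jr^j(X)$ and the conditional upper previsions $\limsup_jr^j(X|B)$. Until $B$ first occurs, $r^j(\cdot|B)$ is an arbitrary probability.

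### 1.2 Windows - The Finite Perspective

The finite counterpart of a limit superior is a maximum over a window of times. Walley and Fine (1982) use such windows in their estimator.

**Definition 1.1.** The window $[m,n]$ of a sequence *displays $K$ within $\varepsilon$* if
$$\Big|\max_{m\le j\le n}r^j(X)-\overline R_K(X)\Big|\le\varepsilon\qquad\forall X\in\mathcal U.$$
Let $\operatorname{err}_n(K)$ be the least such $\varepsilon$ over all sequences and all $m\in[1,n]$. Let $\mathcal E_k(n)$ be the supremum of $\operatorname{err}_n(K)$ over credal sets on $k$ outcomes.

The sequence and the window may both depend on $K$ and $n$. A lower bound on $\operatorname{err}_n$ therefore applies to every construction.

**Theorem 1.2.** *We have $\mathcal E_2(n)=\Theta(n^{-1/2})$ and $\mathcal E_3(n)=n^{-1/4+o(1)}$. There are absolute constants $c,C>0$ such that for all $k\ge4$ and $n\ge3$,*
$$c\,(\log n)^{-2/(k-3)}\le\mathcal E_k(n)\le C\,(\log n)^{-2/(k-3)}.$$

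For $k\ge4$ the lower bound is Theorem 2.2, and the upper bound follows from Theorem 3.2. Section 4 treats $k\le3$. Logarithms are natural, and $C$ denotes an absolute constant whose value may change between occurrences.

## 2 Slow Relative Frequencies

### 2.1 The Obstruction — Informally

At time $j$ the relative frequencies move by at most $1/j$, so by time $n$ they have travelled a distance of at most about $\log n$. To display a round credal set within $\varepsilon$, they must pass within about $\sqrt\varepsilon$ of every boundary point. The boundary has dimension $k-2$, so there are about $\varepsilon^{-(k-2)/2}$ places to visit, at mutual distance at least $\sqrt\varepsilon$. This suggests $\log n\gtrsim\varepsilon^{-(k-3)/2}$. We now prove this with constants that do not deteriorate as $k$ grows.

### 2.2 The Obstruction — Formally

**Lemma 2.1.**

*(a) If $j\le j'$, then $j'r^{j'}_i\ge jr^j_i$ for all $i$, and $d(r^j,r^{j'})\le1-j/j'\le\log(j'/j)$.*

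*(b) If a window displays $K$ within $\varepsilon$, then for each $j$ in the window there is $q\in K$ with $d(r^j,q)\le\varepsilon$.*

*Proof.* (a) Counts do not decrease. Hence $r_i^j-r_i^{j'}\le(1-j/j')r_i^j$, and we sum the positive parts.

(b) By the minimax theorem, $\min_{q\in K}d(r^j,q)=\max_{X\in\mathcal U}\big(r^j(X)-\overline R_K(X)\big)\le\varepsilon$. ∎

Our example is the $\chi^2$-ball
$$K^*=\Big\{p\in\Delta:\ k\sum_i(p_i-1/k)^2\le\tfrac1{100}\Big\}.$$
For $k\le101$, its upper prevision is the mean plus one tenth of the standard deviation under $u$, a familiar premium principle.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that $\operatorname{err}_n(K^*)\ge c(\log n)^{-2/(k-3)}$ for all $k\ge4$ and $n\ge3$.*

*Proof.* Put $\langle v,w\rangle=\frac1k\sum_iv_iw_i$, $|w|_2=\langle w,w\rangle^{1/2}$ and $|w|_1=\frac1k\sum_i|w_i|$, so that $|w|_1\le|w|_2$. Let
$$W=\Big\{w\in[-\tfrac12,\tfrac12]^k:\ \sum_iw_i=0,\ |w|_2=\tfrac1{10}\Big\}.$$
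For $0<\delta\le1$, take a maximal subset $W_\delta\subseteq W$ with pairwise $|\cdot|_1$-distances at least $\delta$. Let $M$ be its size.

*There are many places to visit.* The box $Q=[\frac12,1]^{\lceil k/2\rceil}\times[-1,-\frac12]^{\lfloor k/2\rfloor}$ has volume $2^{-k}$. Let $z\in Q$ have coordinate mean $a\in[-1,1]$, and put $\sigma=|z-a|_2\le1$. Then
$$\sigma^2=k^{-2}\sum_{i<i'}(z_i-z_{i'})^2\ge k^{-2}\lceil k/2\rceil\lfloor k/2\rfloor\ge\tfrac6{25}.$$
Thus $\sigma\ge2/5$. As $|z_i-a|\le2$, we can write $z=a+10\sigma w$ with $w\in W$.

Round $a$ and $\sigma$ down to grids of mesh $\delta$ in $[-1,1]$ and $[0,1]$, which have at most $3/\delta$ and $2/\delta$ points. Replace $w$ by a nearest point of $W_\delta$. This changes $z$ by at most $\delta+\delta+10\delta$ in $|\cdot|_1$. So $Q$ is covered by at most $6M\delta^{-2}$ balls of radius $12\delta$, each of volume $(24k\delta)^k/k!\le(24e\delta)^k$. Since $48e<131$,
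$$\delta^{-(k-3)}\le6\cdot131^k\,M\delta.\tag{1}$$

*Each place must be visited.* Suppose a window $[m,n]$ displays $K^*$ within $\varepsilon>0$. We may assume $\varepsilon\le1/36$, since $\log n\ge1$ and our $c$ will be smaller than $1/36$.

For $w\in W$, put $p^w=(1+w)/k\in K^*$ and $X=\frac12+w\in\mathcal U$. Then $p^w(X)=\frac12+\frac1{100}$, so some $j$ in the window has $r^j(X)\ge\frac12+\frac1{100}-\varepsilon$. Lemma 2.1(b) gives $q=(1+v)/k\in K^*$ with $d(r^j,q)\le\varepsilon$. Hence $\langle v,w\rangle\ge\frac1{100}-2\varepsilon$, and $|v|_2\le\frac1{10}$ yields $|v-w|_2^2\le4\varepsilon$. Therefore
$$d(r^j,p^w)\le\varepsilon+\tfrac12|v-w|_1\le\tfrac76\sqrt\varepsilon.$$

*The visits take time.* Choose $\delta=6\sqrt\varepsilon$. The points $p^w$ with $w\in W_\delta$ are at least $3\sqrt\varepsilon$ apart in $d$. The corresponding $M$ frequency vectors are thus at least $\frac23\sqrt\varepsilon=\delta/9$ apart. Ordering them in time and using Lemma 2.1(a), we obtain $\log n\ge(M-1)\delta/9$, so $M\delta\le10\log n$.

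Insert this in (1) and use $k\le4(k-3)$. With $A_0=60\cdot131^4$ we get $\delta^{-(k-3)}\le A_0^{k-3}\log n$. This is the claim with $c=(6A_0)^{-2}$. ∎

## 3 From Conditional Previsions to Sequence

We now show that no credal set is substantially harder than $K^*$. The difficulty lies near the boundary of the simplex. Halving a relative frequency requires doubling the length of the sequence, however small that frequency is. Conditioning makes the difficulty more acute, because it makes very small frequencies matter. Nevertheless, all conditional upper previsions can be displayed at the same rate.

**Definition 3.1.** A *full conditional probability* $P$ assigns to each non-empty $B\subseteq[k]$ a probability $P(\cdot|B)$ supported on $B$, such that $P(i|B')=P(i|B)P(B|B')$ whenever $i\in B\subseteq B'$. A *coherent conditional upper prevision* is an envelope $\overline R(X|B)=\sup_{P\in\mathcal M}P(X|B)$ of a non-empty set $\mathcal M$ of full conditional probabilities.

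This is the envelope form of coherence in the sense of Williams (2007). Every $\overline R_K$ is the unconditional part of such an envelope: extend each $p\in K$ by Bayes' rule when $p(B)>0$, and by the uniform distribution on $B$ otherwise.

**Theorem 3.2.** *Let $k\ge4$ and let $\overline R$ be a coherent conditional upper prevision on $[k]$. There is a sequence, in which every outcome occurs, such that for all $n\ge3$, all $X\in\mathcal U$ and all non-empty $B\subseteq[k]$,*
$$\Big|\max_{\sqrt n\le j\le n}r^j(X|B)-\overline R(X|B)\Big|\le C(\log n)^{-2/(k-3)}.$$

The bound does not depend on the lower probability of $B$, which may be zero. The proof has three ingredients. The first moves the problem away from the boundary by a controlled amount.

**Lemma 3.3.** *Let $\overline R$ be a coherent conditional upper prevision, $0<\eta\le\frac12$ and $\beta=(\eta/(2k))^k$. There is a credal set $K\subseteq[\beta,1]^k$ such that $|\max_{p\in K}p(X|B)-\overline R(X|B)|\le\eta$ for all $X\in\mathcal U$ and non-empty $B$.*

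*Proof.* Fix $P\in\mathcal M$ and put $t=\eta/(2k)$. Starting from $B_1=[k]$, let $i_l$ maximize $P(i|B_l)$, and put $B_{l+1}=B_l\setminus\{i_l\}$. Let $p$ be the normalization of
$$\sum_{l=1}^kt^{l-1}P(\cdot|B_l).$$
The sum has mass at most $2$, so $p_{i_l}\ge t^{l-1}/(2k)\ge\beta$.

Given $B$, take the first $l$ with $i_l\in B$. Then $B\subseteq B_l$. On $B$, the first $l$ summands are multiples of $P(\cdot|B)$, with total mass at least $t^{l-1}/k$. The others have total mass at most $2t^l$. Hence $d(p(\cdot|B),P(\cdot|B))\le2kt=\eta$.

Let $K$ be the closed convex hull of all these $p$. A conditional expectation under a mixture is a mixture of the conditional expectations, so passing to $K$ does not change their supremum. ∎

The second ingredient turns a list of target frequencies into a sequence. For strictly positive $p,q\in\Delta$, define the *cost*
$$F(p,q)=\max_i\log(p_i/q_i).$$
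It is non-negative and satisfies the triangle inequality. The cost of a list of points is the sum of the costs of its consecutive pairs. A *tour* is a list that ends where it begins.

**Lemma 3.4.** *Let $p^0,p^1,\dots\in\Delta$ be strictly positive. Let $0<t_0\le t_1\le\cdots$ tend to infinity, with $\log(t_{l+1}/t_l)\ge F(p^l,p^{l+1})$. Then there are a path $\pi$ in $\Delta$ and a sequence such that $\pi^{t_l}=p^l$, the point $\pi^t$ lies on the segment $[p^l,p^{l+1}]$ for $t\in[t_l,t_{l+1}]$, and*
$$d(r^{\lceil t\rceil},\pi^t)\le k/t\qquad\forall t>0.$$

*Proof.* Let $\mu$ be piecewise linear with $\mu(0)=0$ and $\mu(t_l)=t_lp^l$. Its coordinates are non-decreasing and sum to $t$. Put $\pi^t=\mu(t)/t$.

Given the counts $N_i(j)$ of the first $j$ outcomes, choose $x_{j+1}$ to maximize $\mu_i(j+1)-N_i(j)$. These numbers sum to $1$, so the maximum is positive. By induction, $N_i(j)-\mu_i(j)<1$ for all $i$ and $j$. At most $k-1$ of these differences are positive, so $d(r^j,\pi^j)\le(k-1)/j$. For $j=\lceil t\rceil$, the argument of Lemma 2.1(a) also gives $d(\pi^t,\pi^j)\le1-t/j\le1/j$. ∎

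A finite list is handled by repeating its last point. The third ingredient is the key geometric fact, which we prove in Appendix A.

**Proposition 3.5.** *Let $k\ge4$, $0<\eta\le\frac12$ and $\beta=(\eta/(2k))^k$. Every credal set $K\subseteq[\beta,1]^k$ contains a finite set $S$ such that*
$$\max_{p\in S}p(X|B)\ge\max_{p\in K}p(X|B)-\eta\qquad\forall X\in\mathcal U,\ B\ne\emptyset,$$
*and the points of $S$ can be arranged in a tour of cost at most $C^k\eta^{-(k-3)/2}$.*

A single move can cost as much as $\log(1/\beta)$, yet no logarithmic factor appears in this bound.

*Proof of Theorem 3.2.* Since $k\le4(k-3)$, there is an absolute constant $A$ such that the cost bound in Proposition 3.5 satisfies
$$C^k\eta^{-(k-3)/2}+(k+1)\log(2k/\eta)\le(A/\eta)^{(k-3)/2}.\tag{2}$$
For $g\in\mathbb Z$, put $\tau_g=2^{g/2}$ and $\eta_g=A(\tau_g/3)^{-2/(k-3)}$. Let $g_0$ be the least integer with $\eta_{g_0}\le\frac12$. For $g\ge g_0$, apply Lemma 3.3 and Proposition 3.5 with $\eta_g$ to obtain $\beta_g$, $K_g$ and $S_g$.

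Call the time interval $[e^{\tau_g},e^{\tau_{g+1}}]$ *generation $g$*. Generation $g_0$ starts at a point of $S_{g_0}$. In each generation we move from the current point to $S_g$, follow its tour, and then stay put. The first move costs at most $\log(1/\beta_g)$. By (2), the total cost is at most $\tau_g/3\le\tau_{g+1}-\tau_g$. So the schedule is feasible, and Lemma 3.4 gives a path $\pi$ and a sequence.

Let $t$ lie in generation $g>g_0$, and write $r=r^{\lceil t\rceil}$. The point $\pi^t$ lies in the convex hull of $K_{g-1}\cup K_g$, so its coordinates are at least $\beta_g$. By (2),
$$d(r,\pi^t)\le ke^{-\tau_g}\le k\big(\eta_g/(2k)\big)^{k+1}\le\eta_g\beta_g.$$
In particular, $r$ is strictly positive. The gamble $Y=\chi_B(X-r(X|B))$ takes values in an interval of length $1$, and $r(Y)=0$. Hence
$$|\pi^t(X|B)-r(X|B)|=|\pi^t(Y)|/\pi^t(B)\le\eta_g.\tag{3}$$

Given $n$, choose $g$ with $\tau_{g-1}<\frac12\log n\le\tau_g$. The window $[\sqrt n,n]$ begins in generation $g-1$ and contains generation $g$.

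Suppose $g-2\ge g_0$. By (3) and Lemma 3.3, every $j$ in the window satisfies $r^j(X|B)\le\overline R(X|B)+2\eta_{g-2}$. Since $\pi$ visits all of $S_g$, some $j$ in the window satisfies $r^j(X|B)\ge\overline R(X|B)-3\eta_g$. The error is thus at most $3\eta_{g-2}$. If $g-2<g_0$, the same bound holds because $3\eta_{g-2}>1$.

Finally, $\tau_{g-2}\ge\frac14\log n$ gives $\eta_{g-2}\le144A(\log n)^{-2/(k-3)}$. ∎

Fröhlich et al. (2023, Section 4) show that frequentist conditioning obeys the generalized Bayes rule when $B$ has positive lower probability. We can now say exactly what remains true without that assumption.

**Corollary 3.6.** *On a finite space, a real-valued map $\overline R(X|B)$ of gambles and non-empty events is induced by a sequence in which every outcome occurs if and only if it is a coherent conditional upper prevision.*

*Proof.* For such a sequence, $(r^j(\cdot|B))_B$ is eventually a full conditional probability. These form a compact set, so the induced map is the envelope of the cluster points.

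For $k\ge4$, the converse follows from Theorem 3.2 by letting $n\to\infty$ and rescaling gambles. For $k\le3$, use the same construction with $\eta_g=2^{-g}$. Take the finite sets $S_g$ from compactness, and let each generation start late enough for (3) and last long enough for its tour. ∎

## 4 Polynomial Rates

The logarithmic rate requires both infinitely many extreme points and at least four outcomes.

**Proposition 4.1.** *If $K$ has $v<\infty$ extreme points, then $\operatorname{err}_n(K)\le2kn^{-1/v}$. If $k=3$, then $\operatorname{err}_n(K)\le6n^{-1/4}$ for every $K$.*

*Proof.* Let $K$ be a polytope, $0<\eta<1$ and $K'=(1-\eta)K+\eta u$. Use Lemma 3.4 to visit the vertices of $K'$, starting at $t_0=k/\eta$. If the last visit occurs by time $n$, then $[t_0,n]$ displays $K'$ within $\eta$, and hence $K$ within $2\eta$.

Each move costs at most $\log(k/\eta)$, so time $(k/\eta)^v$ suffices. Take $\eta=kn^{-1/v}$.

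If $k=3$, visit the vertices in cyclic order. In one round of a convex polygon, each coordinate descends just once from its maximum to its minimum. Since $F(p,q)\le\sum_i(\log p_i-\log q_i)_+$, the round costs at most $3\log(3/\eta)$. So time $(3/\eta)^4$ suffices, and we take $\eta=3n^{-1/4}$. This bound does not depend on the polygon, so it extends to all $K$ by approximation.

In both cases the claim is trivial if the chosen $\eta$ is at least $1$. ∎

**Remark 4.2.** Choosing one maximizer in $K$ for each event gives a polytope with at most $2^k$ vertices and the same upper probability. If only events are priced, the error is therefore at most $2kn^{-1/2^k}$. For fixed $k\ge4$, passing from upper probabilities to upper previsions thus changes the worst-case number of observations from polynomial in $1/\varepsilon$ to exponential in a power of $1/\varepsilon$.

The next result completes the proof of Theorem 1.2. Here the hard credal sets depend on $n$.

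**Proposition 4.3.** *We have $\mathcal E_2(n)\ge1/(7\sqrt n)$ and $\mathcal E_3(n)\ge n^{-1/4-o(1)}$.*

*Proof.* For $k=2$, let $\varepsilon=1/(7\sqrt n)$ and $K=\{p\in\Delta:p_1,p_2\ge2\varepsilon\}$. Suppose a window $[m,n]$ displays $K$ within $\varepsilon$. It contains times $j,j'$ with $r^j_1,r^{j'}_2\in[\varepsilon,3\varepsilon]$, and by symmetry we may assume $j\le j'$. A positive count is at least $1$, so $j\ge1/(3\varepsilon)$. Lemma 2.1(a) gives $3\varepsilon j'\ge jr^j_2\ge j/2$. Thus $j'\ge1/(18\varepsilon^2)>n$, a contradiction.

The case $k=3$ is proved in Appendix B. ∎

## 5 Related Work

The closest work is Fröhlich et al. (2023). We take from their Appendix C the plan of steering frequencies through ever finer finite approximations, and the observation that small steps force long generations. Their estimates control the distance of the frequencies from a target curve, but give no rate for approximating the upper prevision. Walley and Fine (1982) and Papamarcou and Fine (1991) realize upper probabilities. The latter also obtain invariance under selection rules, which we do not consider. Cattaneo (2017) and Fröhlich and Williamson (2024) give negative results on learning imprecise models from data. Our obstruction differs from these in that it persists when the model is known and the data are designed for it. We know of no earlier determination of the rates in Theorem 1.2.

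In convex geometry, Dudley (1974) and Bronshteyn and Ivanov (1975) approximate a body of dimension $k-1$ with $O(\varepsilon^{-(k-2)/2})$ facets and vertices, respectively. Lemma A.1 adapts their device of discretizing the sum of a boundary point and its normal. Naszódi, Nazarov and Ryabogin (2020) obtain vertex bounds whose constant is exponential in the dimension. Arya, da Fonseca and Mount (2012) and Arya and Mount (2023) show that thin bodies need fewer facets, and Lemma A.1 is a saving of this kind for vertices. These results count faces, whereas we need the cost of a route through the vertices. That cost, $F$, is the Funk distance of the simplex (see Papadopoulos and Troyanov, 2014).

Lemma A.2 uses the standard closest-pair proof of travelling salesman bounds (see Few, 1955, for such bounds, and Steele, 1997). The rounding in Lemma 3.4 is a crude form of chairman assignment (Tijdeman, 1980). Approximating conditional models by unconditional ones is well established, both for full conditional probabilities (Myerson, 1986) and for lower previsions (Miranda and Zaffalon, 2009). Lemma 3.3 is a quantitative version of this idea.

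## 6 Conclusion

We have determined how quickly running averages can display a coherent upper prevision on a finite space: up to absolute constants for $k=2$ and for all $k\ge4$, and up to a factor $n^{o(1)}$ for $k=3$. The converse theorem of strict frequentism extends to every coherent conditional upper prevision on such a space. From four outcomes on, however, no construction makes it efficient, even for the standard deviation premium.

We have not optimized the constants. Our lower bounds concern running averages, which are the quantities that define the strictly frequentist upper prevision. They do not cover other statistics, such as averages over blocks or along selection rules. A frequentist account in which every upper prevision can be displayed with polynomially many observations will have to use statistics beyond the running averages.

## A Existence of Short Tours

### A.1 Logic of the Construction

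Throughout this appendix, $k\ge4$. We sort the points to be visited by their smallest coordinate. Where that coordinate is about $s$, travel is more expensive by a factor of order $\log(1/s)$, but the number of points needed carries a factor $\sqrt s$. The saving outweighs the expense, and the sum over dyadic $s$ converges.

### A.2 Few Points Are Needed near a Face

**Lemma A.1.** *Let $L\subseteq\Delta$, $i\in[k]$ and $0<\eta\le s\le1$. Let $\Gamma$ be a set of pairs $(p,X)\in L\times\mathcal U$ such that $p_i\le s$ and $p$ maximizes the expectation of $X$ over $L$. Then $\Gamma$ can be partitioned into at most $C^k\sqrt s\,\eta^{-(k-2)/2}$ classes such that $p(X)-p'(X)\le\eta$ whenever $(p,X)$ and $(p',X')$ lie in the same class.*

*Proof.* Let $a$ and $b$ be indices other than $i$ at which $X$, restricted to $[k]\setminus\{i\}$, is smallest and largest. Put $\omega=X_b-X_a$.

Classify the pairs with $\omega\le\eta/2$ by $\lfloor2p_i/\eta\rfloor$. This gives at most $3s/\eta\le3\sqrt s\,\eta^{-(k-2)/2}$ classes. For these pairs, $X$ is the sum of $X_a+(X_i-X_a)\chi_{\{i\}}$ and a gamble with values in $[0,\eta/2]$. Within a class, each summand contributes at most $\eta/2$ to $p(X)-p'(X)$.

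Group the other pairs by $a$, by $b$, and by the number $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta/2<\omega\le\theta$. Then $\theta>\eta/2$. Put $Z=(X-X_a)/\omega$, so that
$$Z_a=0,\qquad Z_b=1,\qquad|Z_i|\le2/\theta,\qquad Z_j\in[0,1]\ \text{ for }j\ne i.$$
For $j\notin\{a,b\}$, define $y_j=\lambda_jp_j+Z_j/\lambda_j$, where $\lambda_i=(s\theta)^{-1/2}$ and $\lambda_j=\sqrt k$ otherwise.

For two pairs in one group, maximality gives $p(Z)\ge p'(Z)$ and $p'(Z')\ge p(Z')$. Consequently,
$$p(X)-p'(X)\le\theta\sum_{j\ne a,b}(p_j-p'_j)(Z_j-Z'_j)\le\frac\theta4\sum_{j\ne a,b}(y_j-y'_j)^2.$$
It therefore suffices to split each group according to the integers $\lfloor y_j/\zeta\rfloor$, where $\zeta=\sqrt{\eta/(k\theta)}$.

As $|y_i|\le3\sqrt{s/\theta}$ and $s\ge\eta$, the integer with index $i$ takes at most $8\sqrt{ks/\eta}$ values. The remaining $y_j$ are non-negative and sum to at most $2\sqrt k$. So the other $k-3$ integers are non-negative and sum to at most $T=2k\sqrt{\theta/\eta}$. The number of possibilities for them is at most
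$$\binom{\lfloor T\rfloor+k-3}{k-3}\le\Big(e\big(8\sqrt{\theta/\eta}+1\big)\Big)^{k-3}\le\big(10e\sqrt{\theta/\eta}\big)^{k-3}.$$
Multiply the two counts and sum over the at most $k^2$ choices of $(a,b)$ and over $\theta$. Since $\sum_\theta\theta^{(k-3)/2}<4$, the bound follows. ∎

### A.3 Travelling on a Convex Surface

Put $\gamma=(k-3)/(k-2)\in[\frac12,1)$.

**Lemma A.2.** *Let $h>0$ and let $S\subseteq\Delta\cap[e^{-h},1]^k$ be finite. Suppose that each point of $S$ maximizes the expectation of some non-constant gamble over $S$. Then there is a tour through $u$ and $S$ of cost at most $80h|S|^\gamma$.*

*Proof.* For $i<k$, put $z_i(p)=\log(p_i/p_k)\in[-h,h]$. The round-trip cost $H(p,q)=F(p,q)+F(q,p)$ is at most $2h$. It is also at most $2\max_i|z_i(p)-z_i(q)|$.

For $p\in S$, choose a non-constant $Y$ with $p(Y)=0\ge q(Y)$ for all $q\in S$. The values $Y_1,\dots,Y_{k-1}$ cannot all vanish, since then $p(Y)=0$ would force $Y=0$. Assign to $p$ a sign vector $\sigma\in\{\pm1\}^{k-1}$ with $\sigma_iY_i\ge0$. No $q\in S$ satisfies $\sigma_i(z_i(q)-z_i(p))>0$ for all $i<k$, because this would give
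$$\frac{q(Y)}{q_k}=\sum_{i<k}Y_i\Big(\frac{q_i}{q_k}-\frac{p_i}{p_k}\Big)>0.$$

For a positive integer $m$, partition $[-h,h]^{k-1}$ into a grid of $m^{k-1}$ cubes. For each $\sigma$, the cubes form at most $(k-1)m^{k-2}$ diagonal chains, with index vectors $v,v+\sigma,v+2\sigma,\dots$. By the preceding paragraph, the points with sign vector $\sigma$ occupy at most one cube in each chain. Thus $z(S)$ meets at most $2^{k-1}(k-1)m^{k-2}<(5m)^{k-2}$ cubes.

It follows that among any $M\ge2$ points of $S$ there are two with
$$H(p,q)\le40hM^{-1/(k-2)}.$$
Indeed, if $M^{1/(k-2)}\ge5$, take $m=\lfloor M^{1/(k-2)}/5\rfloor$ and find two points in one cube. Otherwise use $H\le2h$.

Remove $p$, construct a tour of the remaining points inductively, and insert the detour $q,p,q$. A tour through $u$ and a single point costs at most $2h$. The total is therefore at most $40h\sum_{M=1}^{|S|}M^{-1/(k-2)}\le80h|S|^\gamma$. ∎

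### A.4 Completing the Proof of Proposition 3.5

Gambles that are constant on $B$ impose no requirement. For each $B$ and each $X\in\mathcal U$ that is non-constant on $B$, choose $p^{X,B}\in K$ maximizing $p(X|B)$. This point also maximizes over $K$ the expectation of the non-constant gamble $\chi_B(X-p^{X,B}(X|B))$. So Lemma A.2 applies to every finite set of these points.

*The layers.* For each integer $l\ge0$ with $2^{-l}\ge\eta$, consider the pairs $(p^{X,\Omega},X)$ for which the smallest coordinate of $p^{X,\Omega}$ lies in $(2^{-l-1},2^{-l}]$. Split them by an index $i$ of a smallest coordinate, and apply Lemma A.1 with $L=K$ and $s=2^{-l}$. Keeping one point from each class gives a set $S_l$ which serves all these gambles within $\eta$, with
$$|S_l|\le C^k2^{-l/2}\eta^{-(k-2)/2}.$$
Lemma A.2 with $h=l+1$ gives a tour of cost at most
$$C^k(l+1)2^{-l/4}\eta^{-(k-3)/2}.$$
The sum of these costs over $l$ is at most $C^k\eta^{-(k-3)/2}$.

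*The remainder.* Every other point $p^{X,\Omega}$ has a coordinate below $\eta$. Split these pairs by such a coordinate and apply Lemma A.1 with $s=\eta$.

For each non-empty $B\ne\Omega$, apply Lemma A.1 to the pairs $(p^{X,B}(\cdot|B),X)$, with $L=\{p(\cdot|B):p\in K\}$, any $i\notin B$ and $s=\eta$. From each class choose one pair, and keep its unconditioned point $p^{X,B}$.

The points kept in these at most $k+2^k$ applications form a set $S_*$ which serves all remaining $(X,B)$ within $\eta$. Its size is at most $C^k\eta^{-(k-3)/2}$. Apply Lemma A.2 with $h=k\log(2k/\eta)$. Since $\gamma(k-3)=k-3-\gamma$, the cost is at most
$$C^k\log(2k/\eta)\,\eta^{1/4}\,\eta^{-(k-3)/2}.$$
This is of the required order, because $\eta^{1/4}\log(2k/\eta)\le4(2k)^{1/4}$.

Let $S=S_*\cup\bigcup_lS_l$. Join the tours at $u$, and then skip the auxiliary visits to $u$. By the triangle inequality, skipping does not increase the cost. ∎

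## B The Lower Bound for Three Outcomes

We construct a polygon that forces the frequencies to visit every side of the triangle at many scales. We then show that no order of visits saves much over a full round.

### B.1 Construction of the Credal Set

Fix an integer $J\ge3$. Let $0<\xi\le1/(16J)$ and $\varepsilon=\xi^J$. Let $K$ be the convex hull of the *generators*, which are all coordinate permutations of
$$v^l=(1-\xi^l-4l\varepsilon,\ \xi^l,\ 4l\varepsilon),\qquad1\le l\le J-1.$$
Let $\mathcal A$ be the set of the $6J-6$ coordinate permutations of $(0,l,J)$ with $1\le l\le J-1$.

**Lemma B.1.** *Suppose a window displays $K$ within $\varepsilon$. Then for each $a\in\mathcal A$ it contains a time $j$ with $\xi^{a_i}/(8J)\le r^j_i\le8J\xi^{a_i}$ for $i=1,2,3$.*

*Proof.* By symmetry, let $a=(0,l,J)$. The gamble $Y=(0,\xi^{J-l},1)$ has $v^l(Y)=(4l+1)\varepsilon$. Applying Definition 1.1 to $1-Y$ gives a time $j$ with $r^j(Y)\le(4l+2)\varepsilon$. Hence $r_3^j\le(4l+2)\varepsilon$, $r_2^j\le4J\xi^l$ and $r_1^j\ge\frac12$.

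Take $q\in K$ with $d(r^j,q)\le\varepsilon$. All coordinates of all generators are at least $4\varepsilon$, so $r^j_3\ge3\varepsilon$.

It remains to bound $r^j_2$ from below. Each generator has either second coordinate at least $\xi^l$ or third coordinate at least $(4l+4)\varepsilon$. Since $q_3\le(4l+3)\varepsilon$, any representation of $q$ as a mixture of generators gives weight at least $1/(4l+4)\ge1/(4J)$ to the first kind. Thus $r_2^j\ge\xi^l/(4J)-\varepsilon\ge\xi^l/(8J)$. ∎

### B.2 Every Order Is Expensive

For $a,b\in\mathcal A$, put $f(a,b)=\max_i(b_i-a_i)$.

**Lemma B.2.** *For every ordering of $\mathcal A$, the sum $\Phi$ of $f$ over consecutive pairs is at least $3J-7$.*

*Proof.* Let $\ell(a)$ be the median coordinate of $a$, and put $G(a,b)=2f(a,b)-\ell(b)+\ell(a)$. Summing along the ordering,
$$2\Phi=\sum G+\ell(\text{last})-\ell(\text{first}).\tag{4}$$
By symmetry it suffices to compute $G$ for $a=(0,l,J)$. With $l'=\ell(b)$, the cases are as follows.

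| $b$ | $f(a,b)$ | $G(a,b)$ |
|---|---|---|
| $(0,l',J)$ | $(l'-l)_+$ | $\lvert l-l'\rvert$ |
| $(l',0,J)$ | $l'$ | $l+l'$ |
| $(0,J,l')$ | $J-l$ | $2J-l-l'$ |
| $(l',J,0)$ | $\max(l',J-l)$ | at least $J$ |
| $(J,0,l')$ or $(J,l',0)$ | $J$ | at least $J$ |

Each of the $6J-7$ steps has $G\ge1$. If some step belongs to the last two rows, then (4) gives $2\Phi\ge(6J-8)+J-(J-2)=6J-6$, as required.

Otherwise, consider the permutations of $(0,l,J)$ with $0\le l\le J$. They form a hexagonal cycle of length $6J$, in which neighbours differ by $1$ in one coordinate. In the first three rows, $G$ is the distance along this cycle. Unrolling the cycle turns the ordering into a walk on $\mathbb Z$ with step lengths $G$. It turns $\ell$ into a 1-Lipschitz function with period $6J$.

The walk visits $6J-6$ distinct integers, so its two extreme positions are at distance $D\ge6J-7$. Call them $y$ and $z$, in the order of visiting. Before $y$ and after $z$, the distance travelled is at least the decrease of $\ell$. Hence (4) gives
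$$2\Phi\ge D+\ell(z)-\ell(y)\ge D-|D-6J|\ge6J-14.\qquad∎$$

### B.3 Completing the Proof of Proposition 4.3

Suppose $[m,n]$ displays $K$ within $\varepsilon$, and order $\mathcal A$ by the times from Lemma B.1. At the first of these times some frequency lies in $(0,8J\xi^J]$, so that time is at least $\xi^{-J}/(8J)$. By Lemma 2.1(a), passing from $a$ to $b$ multiplies the time by at least $(8J)^{-2}\xi^{-f(a,b)}$. With $c_J=(8J)^{-12J}$, Lemma B.2 gives
$$n\ge c_J\,\xi^{-(4J-7)}=c_J\,\varepsilon^{-(4-7/J)}.$$

For all large $n$, we can choose $\xi\le1/(16J)$ so that the right side equals $2n$. Then no window ending at $n$ displays $K$ within $\varepsilon$, and so
$$\mathcal E_3(n)\ge\big(c_J/(2n)\big)^{1/(4-7/J)}.$$
As $J$ is arbitrary, $\mathcal E_3(n)\ge n^{-1/4-o(1)}$. ∎
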